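\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ng}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The effective dimension of the max-call problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many assets the holder of a max-call option has to watch. We consider $d$
independent, identically distributed Black--Scholes assets and exercise rules that only see the $k$ largest
prices. For the American option, the relative loss of the best such rule, maximized over all $d$, is
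$k^{-\sqrt{3}+o(1)}$. For a Bermudan option it is $k^{-\gamma+o(1)}$, where $\gamma > \sqrt{3}$ is explicit and
depends only on the number of exercise dates. So, for a relative accuracy $\varepsilon$ in this standard test case of
high-dimensional optimal stopping, $\varepsilon^{-1/\gamma+o(1)}$ leading prices suffice for all $d$, and fewer do not.
We also find the exponents with which the Bermudan early exercise premium, and the part of it that a threshold
on the payoff misses, vanish for $d \to \infty$.
\end{abstract}

\section{Introduction}

We study the optimal stopping problem $\sup_\tau \E\, e^{-r\tau}(\max_{1 \le i \le d} S^i_\tau - K)^+$ for
independent geometric Brownian motions $S^1, \dots, S^d$ with a common law. It is the example on which
methods for high-dimensional optimal stopping are most often tried; see, e.g., \cite{LS01, AB04, BCJ, BCJW, RST}.
Becker, Cheridito and Jentzen \cite{BCJ} solved it numerically for up to $d = 500$ assets with neural networks
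that read all $d$ prices, and they noticed that training works better if the payoff is supplied as an additional input.
This raises the question how many of the 500 prices matter. A single asset far behind the leader is unlikely to
catch up. But there are many such assets, and together they determine the value of waiting.

Ordered prices have long been used in practice. They enter the regression bases of \cite{LS01}, and
\cite{AB04} works with the two largest ones. The heuristics of \cite{BM95, R15} reduce the state to the payoff alone.
Very simple tree policies perform well on related options \cite{CM}, and the experiments of \cite{BEST} show that sorting helps
and suggest that the value function has a simple structure in high dimensions. For linear dimension
reduction, see \cite{Re}. On the theoretical side, the shape of the exercise region for fixed $d$ is described in
\cite{BD97, V99}, and \cite{KTVZ} studies the free boundary of a related search problem. General results such as
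\cite{G24, GC} bound network sizes or running times for methods that use the whole state.
We do not know of an earlier upper or lower rate for the loss caused by discarding the lower-ranked assets.

In this paper we find the exact exponent of this loss. If only the $k$ largest prices are observed,
the worst relative loss over all $d$ is $k^{-\gamma + o(1)}$, with $\gamma = \sqrt{3}$ for the American option and
$\gamma = 1.831\ldots$ for the time grid used in \cite{BCJ}. The upper bound is uniform in the number of exercise dates
and only needs 0-1 decisions based on current prices. The lower bound also covers rules that remember the
whole history of the $k$ largest prices. Both bounds rest on the principle that the loss is quadratic in the
displacement of the exercise boundary. For a fixed grid, upper bounds of this kind follow from margin conditions
\cite{Be11}. We need estimates in both directions that do not deteriorate with the dimension or the number of dates,
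and we obtain them from convexity, without any regularity theory for the free boundary.

Section \ref{sec:main} contains the setup, the main theorem and two general tools. In Section \ref{sec:bounds}
we prove the upper and the lower bound. In Section \ref{sec:ex} we treat the example of rules that only see the
payoff, and we list the exponents for some time grids.

\section{Exercise rules based on the leading assets}
\label{sec:main}

Let $W$ be a standard $d$-dimensional Brownian motion and
\[
S^i_t = s_0 \exp\left([r - \delta - \sigma^2/2]t + \sigma W^i_t\right), \quad i = 1, \dots, d .
\]
The parameters $s_0, \sigma, \delta > 0$, $r \in \mathbb{R}$ and $K \ge 0$ are fixed throughout, and constants
$c, C > 0$ may depend on them. After a change of the time unit, the maturity is $1$. The set of exercise dates is
$\T = \{0, 1/N, \dots, 1\}$ for $N \in \{2,3,\dots\}$ and $\T = [0,1]$ for $N = \infty$.
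We write $x_{(1)} \ge \dots \ge x_{(d)}$ for the ordered coordinates of $x \in \mathbb{R}^d$ and set
\[
y(t,z) = s_0 e^{\sigma z - (\delta + \sigma^2/2)t}, \qquad K_t = Ke^{-rt}, \qquad
g(t,x) = \left(y(t,x_{(1)}) - K_t\right)^+ .
\]
The price of the option is $V^N_d = \sup_\tau \E\, g(\tau, W_\tau)$, where $\tau$ ranges over all $\T$-valued
stopping times. For $k \le d$, let $V^N_{d,k}$ be the supremum over the $\T$-valued stopping times of the filtration
generated by the continuous-time paths of the $k$ largest prices. The relative loss is
\[
L^N_{d,k} = 1 - V^N_{d,k}/V^N_d .
\]
By rounding stopping times up and using dominated convergence, one sees that
\begin{equation} \label{lim}
L^N_{d,k} \to L^\infty_{d,k} \quad \mbox{for } N \to \infty .
\end{equation}

\subsection{The loss from watching $k$ assets}

\begin{theorem} \label{thm:main}
Let $N \in \{2, 3, \dots, \infty\}$, and set
\[
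\beta = \frac{1}{N-1}, \qquad \gamma = \frac{\beta + \sqrt{\beta^2 + 4\beta + 12}}{2} .
\]
Then
\[
\sup_{d \ge k} L^N_{d,k} = k^{-\gamma + o(1)} \quad \mbox{for } k \to \infty .
\]
In the upper bound, the term $o(1)$ does not depend on $N$. For finite $N$, the upper bound is achieved by a
stopping time $\min\{t \in \T : f_t = 1\}$, where each $f_t$ is a $\{0,1\}$-valued Borel function of the $k$ largest prices at time $t$.
\end{theorem}

The proof is given in Section \ref{sec:bounds}. Note that $\sqrt{3} \le \gamma < 2.57$.

\begin{corollary}
The smallest $k$ such that $L^N_{d,k} < \varepsilon$ for all $d \ge k$ is $\varepsilon^{-1/\gamma + o(1)}$ for
$\varepsilon \to 0$. For finite $N$ and every $d$, a relative loss below $\varepsilon$ can be achieved by ReLU network
decisions whose inputs are at most $\varepsilon^{-1/\gamma + o(1)}$ leading prices.
\end{corollary}

\begin{proof}
The first statement is immediate. A Borel function $f \colon \mathbb{R}^k \to \{0,1\}$ agrees with a thresholded ReLU network outside
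a set of arbitrarily small probability; see the proof of Proposition 4 in \cite{BCJ}. Applying this to the finitely
many $f_t$ gives the second statement.
\end{proof}

The exponent $\gamma$ comes from the following minimization problem. For $t \in (0,1)$ and $w \in \mathbb{R}$, let
\[
\kappa(t,w) = 1 - \frac{w^2}{t}, \qquad \Gamma(t,w) = \frac{1-t}{t} + \frac{2(1-w)^2}{1-t} - \kappa(t,w).
\]

\begin{lemma} \label{lem:exp}
If $(1-t)/t \ge \beta$, then $\Gamma(t,w) \ge \gamma\, \kappa(t,w)$. For finite $N$, equality holds at
$t = 1 - 1/N$ and $w = 2/(2 + (\gamma+1)\beta)$, and there $w > 1/3$ and $\kappa(t,w) > 0$.
\end{lemma}

\begin{proof}
Put $s = 1-t$ and $q = \gamma + 1$, so that $q(q-2) = q\beta + 2$. The function
$\Gamma - \gamma\kappa = s/t + 2(1-w)^2/s + qw^2/t - q$ is minimal at $w = 2t/(qs+2t)$, with value
\[
\frac{s}{t} + \frac{2q}{qs+2t} - q = \frac{qs}{qs+2t}\left(\frac{s}{t} - \beta\right).
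\]
In the case of equality, one has $q\kappa = \Gamma + \kappa > 0$, and $w > 1/3$ because $q\beta < 4$.
\end{proof}

\begin{remark}
Heuristically, the maximum of the $W^i_1$ is close to $b = \sqrt{2\log d}$. Exercise at time $t$ is only worth considering if
the leader is already near $b$, which has probability about $d^{-(1-t)/t}$. At that time, about $d^\kappa$ assets are near the level
$wb$. Their number fluctuates by $d^{\kappa/2}$, and each of them reaches $b$ with probability $d^{-(1-w)^2/(1-t)}$.
A holder who watches fewer than $d^\kappa$ assets misplaces the boundary by the product of these two numbers.
If the cost is quadratic, the expected loss is $d^{-\Gamma}$. Finally, $\gamma$ is the smallest value of $\Gamma/\kappa$.
\end{remark}

\subsection{Regret and convexity}

From now on, $N$ is finite unless stated otherwise. For a starting point $(t,x) \in [0,1] \times \mathbb{R}^d$, let
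$X_u = x + W_u - W_t$ and $Y^i_u = y(u,X^i_u)$ for $u \ge t$, and define
\[
v(t,x) = \sup_\tau \E\, g(\tau, X_\tau), \qquad D = v - g,
\]
where $\tau$ takes values in $\T \cap [t,1]$. The value does not change if $\tau$ may use additional independent
Brownian motions. The stopping time $\tau^* = \min\{u \in \T \cap [t,1] : D(u,X_u) = 0\}$ is optimal.
Let $A$ be the nondecreasing part in the Doob decomposition of the supermartingale $v(u,X_u)$, $u \in \T \cap [t,1]$.
It vanishes up to and including time $\tau^*$, and the regret of a stopping time $\tau$ is
\begin{equation} \label{regret}
v(t,x) - \E\, g(\tau,X_\tau) = \E\, R_\tau \quad \mbox{for} \quad R_u = A_u + D(u,X_u) \ge 0 .
\end{equation}
The function $v(t,\cdot)$ inherits symmetry, monotonicity and convexity from $g$. Since $Y^i$ is a supermartingale, its
one-sided derivatives satisfy $0 \le \partial_i v(t,x) \le \sigma y(t,x_i)$.

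\begin{lemma} \label{lem:conv}
Fix $t$, $i$ and $\xi > 0$, and let $\Delta(x) = v(t,x+\xi e_i) - 2v(t,x) + v(t,x-\xi e_i)$, where $e_i$ is the $i$-th unit vector.
\begin{itemize}
\item[(a)] $\int_{-\infty}^z \Delta(x)\,dx_i \le \sigma \xi^2 y(t,z+\xi)$ for all $z$.
\item[(b)] If $\tau \le \tau^*$, then
$\E\, D(\tau,X_\tau) \le \Delta(x+\xi e_i) + 2\Delta(x) + 2\,\E[D(\tau, X_\tau + \xi e_i);\, \tau < \tau^*]$.
\item[(c)] If $\tau_1 \le \tau_2$ and $g(\tau_1,X_{\tau_1}) = Y^i_{\tau_1} - K_{\tau_1}$ on $\{\tau_1 < \tau_2\}$, then
\[
\xi\sigma\delta\, \E \int_{\tau_1}^{\tau_2} Y^i_u\,du \le \E\, R_{\tau_1} + \E\, R_{\tau_2} + \Delta(x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) View $v$ as a function of $x_i$. The integral over $[z',z]$ equals
$\int_0^\xi\int_0^\xi [v'(z+u-u') - v'(z'+u-u')]\,du\,du'$, and the bounds on $v'$ apply.

(b) Let $\mathcal{R}_j(\tau) \ge 0$ be the regret of $\tau$ for the starting point $x + j\xi e_i$. By convexity of $g$,
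\[
\mathcal{R}_{j-1}(\tau) + \mathcal{R}_{j+1}(\tau) \le 2\mathcal{R}_j(\tau) + \Delta(x + j\xi e_i)
\]
for every stopping time. Hence $\mathcal{R}_1(\tau^*) \le \Delta(x)$ and
$\E\,D(\tau,X_\tau) = \mathcal{R}_0(\tau) \le 2\mathcal{R}_1(\tau) + \Delta(x + \xi e_i)$. Moreover, \eqref{regret} for the starting
point $x + \xi e_i$ and the monotonicity of $A$ give
$\mathcal{R}_1(\tau) \le \mathcal{R}_1(\tau^*) + \E[D(\tau,X_\tau+\xi e_i);\, \tau < \tau^*]$.

(c) One has
\[
g(\tau_1, X_{\tau_1} + \xi e_i) + g(\tau_2, X_{\tau_2} - \xi e_i)
\ge g(\tau_1,X_{\tau_1}) + g(\tau_2,X_{\tau_2}) + \xi\sigma(Y^i_{\tau_1} - Y^i_{\tau_2}).
\]
On $\{\tau_1 = \tau_2\}$ this is convexity, and on $\{\tau_1 < \tau_2\}$ it follows from $e^{\pm\sigma\xi} \ge 1 \pm \sigma\xi$.
Now take expectations and use that $Y^i$ has drift $-\delta Y^i$.
\end{proof}

\subsection{Short stopping times}

Near the exercise boundary, the optimal waiting time is short on average. So we need tail bounds that are
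proportional to its mean.

\begin{lemma} \label{lem:short}
Let $\tau$ be a stopping time with values in $[t,1]$, and denote $s = 1-t > 0$ and $\theta = \E[\tau - t]$.
\begin{itemize}
\item[(a)] Let $M$ be a positive continuous martingale with deterministic $M_t \le 1$ and
$d\langle M\rangle_u \le \alpha^2 M_u^2\,du$. Then $\p[\max_{t \le u \le \tau} M_u \ge \lambda] \le 2\alpha^2\theta/\lambda$ for $\lambda \ge 4$.
\item[(b)] For a standard Brownian motion $U$ and $l \ge \sqrt{3s}$,
\[
\p\Big[\max_{t \le u \le \tau} (U_u - U_t) \ge l\Big] \le 2\,(l/s)^2 e^{-l^2/2s}\,\theta .
\]
\item[(c)] There exist $c, C > 0$ such that $\E[Y^1_\tau - K_\tau] \le Y^1_t - K_t - c\,Y^1_t\theta$ whenever $x_1 \ge C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $M_t = 1$ and that $M$ is stopped when it hits $\lambda$. The function $\chi(m) = m - 1 - \log m$ is nonnegative,
$\chi(\lambda) \ge \lambda/4$, and It\^o's formula gives $\E\,\chi(M_\tau) \le \alpha^2\theta/2$.

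(b) Apply (a) to the exponential martingale with $\alpha = l/s$ and $\lambda = e^{l^2/2s}$.

(c) By (b), $X^1$ drops by $4$ before time $\tau$ with probability at most $\theta/2$. So
$\delta\,\E\int_t^\tau Y^1_u\,du \ge 2c\,Y^1_t\theta$, while $\E|K_\tau - K_t| \le C\theta$.
\end{proof}

\section{Bounds for the loss}
\label{sec:bounds}

We denote the standard normal density and tail function by $\varphi$ and $\bar\Phi$. The hazard rate $\varphi/\bar\Phi$ is increasing
and lies between $z$ and $z+1$ for $z \ge 0$.

\subsection{Upper bound}

\begin{proposition} \label{prop:upper}
Uniformly in $d \ge k$ and finite $N$, there are Borel decisions $f_t$ based on the $k$ largest current prices whose relative loss is at most
$k^{-\gamma + o(1)}$.
\end{proposition}

Replacing $k$ with $\lfloor k/4 \rfloor$, we may assume $d \ge 4k$. In this subsection, $k$ is large and all estimates are
uniform in $d$, $N$, times, states and ranks. We write $a \lesssim a'$ for $a \le k^{o(1)}a'$. A quantity is {\sl negligible} if it is
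$O(k^{-p})$ for every $p$, and $\Ng$ stands for any such quantity. Define $\ell$, $b$ and $B$ by
\[
\ell = \log k, \qquad \bar\Phi(b) = 1/d, \qquad B = e^{\sigma b}.
\]
Then $d \asymp be^{b^2/2}$ and $b^2 \ge \ell$. The bounds on the hazard rate give
\begin{equation} \label{tails}
\p\Big[\max_{i,\, t \le 1} W^i_t > b+u\Big] \le 2e^{-bu} \;\; (u \ge 0), \qquad
\p\Big[\max_i W^i_1 < b-u\Big] \le \exp\big(-e^{bu/2}\big) \;\; (0 \le u \le b/2).
\end{equation}
In particular, $V^N_d \ge cB$ and $\|\max_t g(t,W_t)\|_2 \le CB$. Let $c_1 = 1 + \delta/\sigma + \sigma/2$. Since
$|K_t - K_1| \le C(1-t)$ and $b$ is large,
\begin{equation} \label{gbound}
g(t,x) \le y(1,z) - K_1 \quad \mbox{if } z \ge b/2 \mbox{ and } x_{(1)} + c_1(1-t) \le z .
\end{equation}
A Brownian motion gains at least $c_1u$ in time $u \le 1$ with probability at least $\bar\Phi(c_1)$. So, by the strong Markov property,
\begin{equation} \label{hit}
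\p\Big[\max_{i,\, u \le t} \big(W^i_u + c_1(1-u)\big) \ge z\Big] \le Cd\,\bar\Phi\Big(\frac{z - c_1(1-t)}{\sqrt{t}}\Big).
\end{equation}
From \eqref{gbound} and \eqref{hit} with $t=1$, one obtains $V^N_d \le (1 + C/b)\,y(1,b) - K_1$. By \eqref{tails} with $u = (\log b)/b$,
exercising at maturity therefore has a relative loss of at most $C(\log b)/b$. This proves the proposition if $b > k^4$.
So we assume $b \le k^4$ and introduce
\[
\zeta = \frac{\ell^{3/4}}{b}, \quad \Lambda = \frac{\ell^{5/4}}{b}, \quad m = b - 2\zeta, \quad
\nu = e^{-\ell^{9/8}}, \quad a(t) = \frac{b^2(1-t)}{2t}.
\]
Note that $\zeta = o(b)$ and $\Lambda \le \ell^{3/4}$. So $y(t,z) = k^{o(1)}B$ whenever $|z - b| \le 7\Lambda$.
Let $t_*$ be given by $a(t_*) = 7\ell$. Then $t_* \ge 1/15$ and $1 - t_* \le 14\ell/b^2 = o(\zeta)$. Moreover,
\begin{equation} \label{dens}
d\,\varphi(z/\sqrt{t}) \lesssim b\,e^{-a(t)} \quad \mbox{for } t \in [t_*,1] \mbox{ and } z \ge b - 3\zeta .
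\end{equation}
For $k \le j \le J = \lfloor d/4 \rfloor$, let $\bar\Phi(z_j) = j/d$ and $\epsilon_j = (\log j)^2/(b\sqrt{j})$. Then $z_j \ge 1/2$ and
$j \asymp (b/z_j)e^{(b^2 - z_j^2)/2}$. Distinguishing the cases $z_j \ge b/2$ and $z_j < b/2$, one finds
\begin{equation} \label{quant}
b/z_j \le C\sqrt{\log j} \quad \mbox{and} \quad (b^2 - z_j^2)/2 = (1 + o(1))\log j .
\end{equation}
Finally, let $h(t,x)$ be the probability, for the starting point $(t,x)$, that
$\max_i X^i_1 < b - \zeta$ or $\max_{i,\,u \in [t,1]} X^i_u > b + \Lambda$. The process $h(u,X_u)$ is a nonnegative supermartingale,
and $h(0,0) \le \nu^3$ by \eqref{tails}. We call $x$ {\sl typical} at time $t \ge t_*$ if
\[
h(t,x) \le \nu^2 \quad \mbox{and} \quad |x_{(j)} - \sqrt{t}z_j| \le \epsilon_j \mbox{ for all } k \le j \le J .
\]
A typical state satisfies $x_{(1)} \le b + \Lambda$.

\begin{lemma} \label{lem:typ}
\begin{itemize}
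\item[(a)] Outside an event of negligible probability, $h(t,W_t) \le \nu^2$ for all $t \in \T$, and $W_t$ is typical for all $t \in \T \cap [t_*,1]$.
\item[(b)] Let $t \in \T$ and $D(t,x) = 0$, and assume that $h(t,x^0) \le \nu$ for some $x^0 \le x$. Then
$x_{(1)} + c_1(1-t) \ge b - 3\zeta/2$. In particular, $x_{(1)} \ge m$ if $t \ge t_*$.
\item[(c)] For the starting point $(0,0)$, one has $\p[\tau^* < t_*] \lesssim k^{-7}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The statement about $h$ follows from the maximal inequality. Fix $j$ and $t$. By \eqref{quant}, the numbers of
coordinates of $W_t$ above $\sqrt{t}z_j \pm \epsilon_j/2$ are binomial with means that differ from $j$ by at least
$c\sqrt{j}(\log j)^{3/2}$. So Chernoff's bound shows that the $j$-th largest coordinate is within $\epsilon_j/2$ of $\sqrt{t}z_j$,
except with probability $2e^{-c(\log j)^3}$. We use this on a mesh of width $j^{-20}$ in $[t_*,1]$. Since
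$\epsilon_j^2 \ge j^{-9}$ and $\log d \le j^8$, the function $\sqrt{t}z_j$ and all $W^i$ vary by at most $\epsilon_j/4$ between
neighboring mesh points, except with probability $e^{-j}$. The sum of these probabilities over all mesh points and all $j \ge k$ is negligible.

(b) Comparison with exercise at maturity gives $g(t,x) \ge (1-\nu)(y(1,b-\zeta) - K_1)$. As $\zeta \ge k^{-4}$, this exceeds
$y(1,b - 3\zeta/2) - K_1$. Now use \eqref{gbound}.

(c) This follows from (a), (b), \eqref{hit} and \eqref{dens}.
\end{proof}

The next lemma bounds the effect of the unobserved assets on the exercise boundary.

\begin{lemma} \label{lem:shift}
Fix $\eta > 0$. Let $t \in \T \cap [t_*,1)$, and let $x, x'$ be typical at time $t$, decreasingly ordered and equal in their first $k$
coordinates. If $D(t,x') = 0$ and
\[
\min\big\{3\Lambda,\; k^{-\gamma/2 + \eta}e^{a(t)/2}b^{-1/2}\big\} \le \xi \le 3\Lambda,
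\]
then $D(t,x + \xi e_1) \le B\Ng$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:typ}(b), $x_1 \ge m$. Start $X$ from $(t,x + \xi e_1)$, and let $\tau$ be its optimal stopping time $\tau^*$. Put $s = 1-t$ and
$\theta = \E[\tau - t]$, and let $I$ be the index of a largest coordinate of $X_\tau$. Let $G$ be the event that
$h(u,X_u - \xi e_1) \le \nu$ and $|W^1_u - W^1_t| \le \Lambda$ at all dates $u \ge t$. Since $\Lambda^2/s \ge \ell^{3/2}/14$, the probability of $G^c$ is negligible.
By \eqref{tails}, scaling and $b\sqrt{s} \le C\sqrt{\ell}$, one has $\|\max_{i,u} Y^i_u\|_2 \lesssim B$. So $G^c$ contributes $B\Ng$ to the
expectations below. On $G$, Lemma \ref{lem:typ}(b) and the definition of $h$ give
\begin{equation} \label{onG}
m \le X^I_\tau \le b + 4\Lambda, \qquad X^1_\tau \ge m + \xi - \Lambda, \qquad X^j_\tau \le b + \Lambda \mbox{ for } j \ge 2 .
\end{equation}

{\sl Step 1.} Let $\pi = \p[G,\, I \ne 1]$. On $G$ one has $Y^I_\tau - Y^1_\tau \le 3\sigma\Lambda Y^I_\tau \lesssim B/b$. So Lemma \ref{lem:short}(c) yields
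\begin{equation} \label{step1}
D(t,x + \xi e_1) + B\theta \lesssim B\pi/b + B\Ng .
\end{equation}
It is therefore enough to show that $\pi$ is negligible. If $\xi = 3\Lambda$, then $\pi = 0$ by \eqref{onG}. So we assume
$\xi \ge k^{-\gamma/2+\eta}e^{a(t)/2}b^{-1/2} \ge k^{-4}$.

{\sl Step 2.} Starting from $x'$, one can also stop at $\tau$ and collect the price of asset $I$. Let $\omega_j = 2\sigma\epsilon_j$ for
$k < j \le J$ and $\omega_j = 1$ for $j > J$. As $D(t,x') = 0$, comparing the two rewards gives
\[
0 \le D(t,x+\xi e_1) \le (1 - e^{-\sigma\xi})\big(\E[Y^1_\tau;\, G,\, I=1] - Y^1_t\big) + \sum_{j > k}\omega_j\,\E[Y^j_\tau;\, G,\, I=j] + B\Ng .
\]
With $Y^1_t \ge \E\,Y^1_\tau$ and \eqref{onG}, this implies
\begin{equation} \label{step2}
\xi\pi \lesssim \sum_{j>k}\omega_j\,\p[G,\, I=j] + \Ng .
\end{equation}

{\sl Step 3.} We show that the lead $\alpha_1 = x_1 - m \ge 0$ is not too small\footnote{This is a version of the
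$\sqrt{s\log(1/s)}$ behavior of exercise boundaries near maturity; see \cite{BBRS}.}. Starting from $x'$, asset 1 ends below $m$ while the
maximum ends above $b - \zeta$ with probability at least $\bar\Phi(\alpha_1/\sqrt{s}) - \nu^2$. Since waiting until maturity is no better than exercising,
\[
\big(y(1,b-\zeta) - y(1,m)\big)\big(\bar\Phi(\alpha_1/\sqrt{s}) - \nu^2\big) \le \delta s\,y(t,x_1) + Cs .
\]
Hence $\bar\Phi(\alpha_1/\sqrt{s}) \lesssim s/\zeta + \nu^2 \lesssim 1/b$, and therefore
\begin{equation} \label{step3}
(1 + \alpha_1^2/s)\,e^{-\alpha_1^2/4s} \lesssim b^{-1/2}.
\end{equation}
Here, powers of $\alpha_1^2/s$ do not matter, because the left side is negligible if $\alpha_1^2/s \ge \ell^2$.

{\sl Step 4.} For $j > k$, let $\alpha_j = m - x_j$. By \eqref{quant}, $b - z_j \ge (1-o(1))\ell/b$, while $2\zeta + \epsilon_j = o(\ell/b)$. Also, $x_J \le C$. So
\begin{equation} \label{alpha}
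\alpha_j \ge (1-o(1))(b - \sqrt{t}z_j) \mbox{ for } k < j \le J, \qquad \alpha_j \ge (1-o(1))\,b \mbox{ for } j > J .
\end{equation}
In both cases, $b\alpha_j \ge 1$ and $\alpha_j^2/s \ge c\ell$. On $G \cap \{I = j\}$, the pair $(u_1,u_j) = (W^1_\tau - W^1_t, W^j_\tau - W^j_t)$ lies in the convex set
$\{u_j \ge \alpha_j,\ u_j - u_1 \ge \alpha_j + \alpha_1\}$. Its squared distance from the origin is at least
\[
\min_{l \ge 0}\big\{(\alpha_j + l)^2 + ((\alpha_1 - l)^+)^2\big\} \ge \alpha_j^2 + \alpha_1^2/2 .
\]
So the set is contained in a half-plane at this squared distance. Lemma \ref{lem:short}(b), \eqref{step3} and $1/s \le b^2\alpha_j^2/s$ now give
\[
\p[G,\, I=j] \lesssim \theta\, b^{3/2}p_j, \quad \mbox{where} \quad p_j = (\alpha_j^2/s)^2e^{-\alpha_j^2/2s} = e^{-(1-o(1))\alpha_j^2/2s}.
\]
For $j \le J$, Lemma \ref{lem:exp} with $w = \sqrt{t}z_j/b$ reads
\[
a(t) + (b - \sqrt{t}z_j)^2/s \ge (\gamma+1)(b^2 - z_j^2)/2 .
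\]
By \eqref{quant} and \eqref{alpha}, it follows that $p_j \le e^{a(t)/2}j^{-(\gamma+1)/2 + o(1)}$. For $j > J$, we use
$a(t) + b^2/s = b^2(1 + t/s + s/2t) \ge (1+\sqrt{2})b^2$ to get $p_j \le e^{a(t)/2}d^{-1-\sqrt{2}+o(1)}$. Since $\gamma/2 < \sqrt{2}$, summation yields
\[
\sum_{j>k}\omega_j\,\p[G,\,I=j] \lesssim \theta\,b^{1/2}k^{-\gamma/2}e^{a(t)/2} \le k^{-\eta}\xi\, b\theta .
\]
Together with \eqref{step1} and \eqref{step2}, this shows $\xi\pi \lesssim k^{-\eta}\xi\pi + \Ng$. So $\pi$ is negligible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Set $f_t = 0$ for $t < t_*$ and $f_1 = 1$. For $t \in \T \cap [t_*,1)$, set $f_t = 1$ if and only if the $k$ largest coordinates of $W_t$ are those
of some typical state $x'$ with $D(t,x') = 0$. These states form a closed set, so its image in $\mathbb{R}^k$ is $\sigma$-compact and $f_t$ is Borel.
For the resulting stopping time $\hat\tau$,
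\[
V^N_d - \E\,g(\hat\tau,W_{\hat\tau}) \le \E[D(\hat\tau,W_{\hat\tau});\, \hat\tau < \tau^*] + \E[g(\tau^*,W_{\tau^*});\, \tau^* < \hat\tau].
\]
If $\tau^* < \hat\tau$, then $\tau^* < t_*$ or $W_{\tau^*}$ is not typical. By Lemma \ref{lem:typ} and the Cauchy--Schwarz inequality, the last term is at most $Bk^{-3}$.

To bound the first term, divide $[t_*,1)$ into at most $15\ell$ intervals of length at most $b^{-2}$, and fix one of them, $[t',t'')$.
Let $E_i$ be the event that $t' \le \hat\tau < t'' \wedge \tau^*$, $W_{\hat\tau}$ is typical, asset $i$ leads at time $\hat\tau$ and
$W^i_{t'} \in \mathcal{J} = [b - 3\zeta, b + \Lambda]$. These events are almost surely disjoint. They cover $\{t' \le \hat\tau < t'' \wedge \tau^*\}$ up to an
event of negligible probability. Indeed, by Lemma \ref{lem:typ} and \eqref{tails}, we only have to exclude that some asset rises from below $m - \zeta$
to $m$ during $[t',t'')$. With $U = \max_{t' \le u \le t''}(W^1_u - W^1_{t'})$, the probability of this is at most
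\[
2d\,\E[\bar\Phi(m - U);\, U > \zeta] \le 2\,\E[e^{(b+1)(2\zeta + U)};\, U > \zeta] \le 2\,\E[e^{6bU};\, bU > \ell^{3/4}].
\]
This is negligible, since $bU$ is stochastically dominated by the modulus of a standard normal variable. As
$\|D(\hat\tau,W_{\hat\tau})\|_2 \le CB$, the uncovered part contributes $B\Ng$.

Now choose $\xi = \min\{3\Lambda, k^{-\gamma/2+\eta}e^{a(t')/2}b^{-1/2}\}$. Since $a$ is decreasing, Lemma \ref{lem:shift} gives
$D(\hat\tau,W_{\hat\tau} + \xi e_i) \le B\Ng$ on $E_i$. Condition on the paths up to time $t'$. On $\{\tau^* \ge t',\ W^i_{t'} \in \mathcal{J}\}$, apply
Lemma \ref{lem:conv}(b) to the stopping time that equals $\hat\tau$ on $E_i$ and $\tau^*$ elsewhere. This gives
\[
\E[D(\hat\tau,W_{\hat\tau});\,E_i] \le \E\big[\Delta(W_{t'} + \xi e_i) + 2\Delta(W_{t'});\, W^i_{t'} \in \mathcal{J}\big] + \p[E_i]\,B\Ng .
\]
We integrate over $W^i_{t'}$ first and use \eqref{dens} and Lemma \ref{lem:conv}(a). It follows that
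\[
\sum_{i=1}^d \E[D(\hat\tau,W_{\hat\tau});\,E_i] \lesssim b\,e^{-a(t')}\xi^2B + B\Ng \lesssim k^{-\gamma + 2\eta}B .
\]
Since there are at most $15\ell$ intervals, $V^N_d \ge cB$ and $\eta > 0$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Lower bound}

\begin{proposition} \label{prop:lower}
Fix $t_1 \in (0,1)$ and $w \ge 1/3$ with $\kappa = \kappa(t_1,w) > 0$, and let $0 < \kappa' < \kappa$. Then
$L^N_{d,k} \ge d^{-\Gamma(t_1,w) - o(1)}$ for $d \to \infty$, uniformly in $k \le d^{\kappa'}$ and in all finite $N$ with $t_1 \in \T$.
\end{proposition}

We construct two markets in which the $k$ largest prices have the same history but the optimal exercise times differ.
From here on, $b = \sqrt{2\log d}$. We fix a small $\eta > 0$ and then let $d \to \infty$. Constants $C$ may depend on $t_1$ and $w$, but not on $\eta$. Set
\[
t_0 = t_1 - \eta^2, \quad t_2 = t_1 + \eta^2, \quad n = \lfloor d^{\kappa/2 - \sqrt{\eta}} \rfloor, \quad
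p = d^{-(1-w)^2/(1-t_1)}, \quad \epsilon = np\,d^{-\sqrt{\eta}} .
\]
Since $w^2/t_1 + (1-w)^2/(1-t_1) \ge 1$, one has $np \le 1$. We also set
\[
\nu = e^{-(\log d)^{5/4}}, \qquad \cP = \{2,\dots,n+1\}, \qquad M(t,x) = \sum_{j \ge 2} e^{bx_j - b^2t/2}.
\]

\begin{lemma} \label{lem:up}
Let $t \in \T \cap [t_0,t_2]$, $|x_1 - b| \le \eta b$ and $M(t,x) \le d\log d$.
\begin{itemize}
\item[(a)] If $x_1 \ge (1+\eta^2)b$, then $D(t,x) \le \nu$.
\item[(b)] Assume that $x^+_1 = x_1 + \epsilon$, that $|x_j + wb| \le 5\eta b$ and $|x^+_j - wb| \le 5\eta b$ for $j \in \cP$, and that $x^+_j = x_j$ for $j > n+1$.
Then $D(t,x) \le D(t,x^+) + \nu$.
\end{itemize}
\end{lemma}

\begin{proof}
In the states $x$ and $x^+$, asset 1 leads and is in the money. All prices stay below $d^{o(1)}$ unless some Brownian increment exceeds $(\log d)^{3/4}$.
This exceptional event contributes $O(\nu^2)$ to the expectations below, and we disregard it in pathwise bounds.

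Start $X$ from $(t,x)$, let $\tau$ be optimal, and put $\theta = \E[\tau - t]$. Let $F$ be the event that, for some $u \le \tau$, either
$|X^1_u - x_1| \ge \eta^2b/2$ or $\max_{j \ge 2}X^j_u \ge (1 + u + \eta^2)b/2$. The second alternative forces $M(u,X_u) \ge d^{1+\eta^2}$, and
$M(u,X_u)/(d \log d)$ satisfies the assumptions of Lemma \ref{lem:short}(a) with $\alpha = b$. So parts (a) and (b) of that lemma give
$\p[F] \le d^{-c}\theta$ for some $c = c(\eta) > 0$. Part (c) gives
\begin{equation} \label{Dtheta}
D(t,x) + \theta \le \E[g(\tau,X_\tau) - (Y^1_\tau - K_\tau)].
\end{equation}
In case (a), the integrand vanishes on $F^c$. So the right side is at most $d^{-c+o(1)}\theta + O(\nu^2)$, which proves (a).

In general, the integrand vanishes on $F^c \cap \{\tau < 1 - 3\eta\}$. So, with $\pi = \p[F^c,\, \tau \ge 1-3\eta]$, \eqref{Dtheta} implies
\begin{equation} \label{thetapi}
\theta \le d^{o(1)}\pi + O(\nu^2).
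\end{equation}
Start $X^+$ from $(t,x^+)$, using new independent Brownian motions for the assets in $\cP$ and the increments of $X$ for all others. For
$Z = g(\tau,X^+_\tau) - g(\tau,X_\tau) - (e^{\sigma\epsilon} - 1)Y^1_\tau$, one has
\[
D(t,x^+) - D(t,x) \ge \E\,Z - (e^{\sigma\epsilon}-1)(Y^1_t - \E\,Y^1_\tau) \ge \E\,Z - d^{o(1)}\epsilon\theta - O(\nu^2).
\]
Let $F'$ be the event that $X^j_\tau \ge X^1_\tau$ for some $j \in \cP$. Lemma \ref{lem:short}(b) for $(W^j - W^1)/\sqrt{2}$ gives
\[
\p[F'] \le n\,d^{-(1+w)^2/(2(1-t_1)) + C\eta}\,\theta \le \epsilon\theta,
\]
because $(1+w)^2/2 > (1-w)^2$. We have $Z \ge -d^{o(1)}$ everywhere, $Z \ge -d^{o(1)}\epsilon$ outside $F'$, and $Z \ge 0$ on
$F^c \cap \{\tau < 1-3\eta\}$. On $F^c$, all coordinates of $X_\tau$ are below $(1+2\eta)b$. So $Z \ge 1$ on
\[
F^c \cap \{\tau \ge 1-3\eta\} \cap \Big\{\max_{j \in \cP}X^{+,j}_\tau \ge (1+3\eta)b\Big\}.
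\]
The new Brownian motions are independent of $\tau$ and $F$, and $np \le 1$. So this event has probability at least $\pi\,np\,d^{-C\eta}$. Altogether,
\[
D(t,x^+) - D(t,x) \ge \epsilon\pi\,d^{\sqrt{\eta} - C\eta} - d^{o(1)}\epsilon(\pi + \theta) - O(\nu^2),
\]
and by \eqref{thetapi}, the right side is at least $-\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\tau$ be a $\T$-valued stopping time based on the $k$ largest prices, viewed as a Borel functional of their paths, and let $R$ be the process in
\eqref{regret} for the starting point $(0,0)$. On $[0,t_0]$, write $W^1_t = \omega^1_t + zt/t_0$, where $z = W^1_{t_0}$ and $\omega^1$ is an independent
Brownian bridge. Let $\omega$ consist of $\omega^1$ and the paths $\omega^2, \dots, \omega^d$ of $W^2,\dots,W^d$ on $[0,t_0]$. Define
\[
\Psi(\omega) = \int_{z_0}^{z_1}\E[R_\tau \mid \omega,\, W^1_{t_0} = z]\,dz, \quad \mbox{where } z_0 = (1-6\eta^2)b, \;\; z_1 = (1-\eta^2)b .
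\]
This function is symmetric in $\omega^2,\dots,\omega^d$.

{\sl Step 1: the two markets.} Let $H$ be the set of paths on $[0,t_0]$ that stay within $\eta b$ of $t \mapsto wb(t-\eta)^+/(t_0-\eta)$. By the
Cameron--Martin formula and Jensen's inequality, its Wiener measure is $p_H \ge \frac12 d^{-w^2/(t_0-\eta)}$. Sample $\omega^+$ like $\omega$, but with the
paths in $\cP$ conditioned to lie in $H$. Obtain $\omega^-$ from $\omega^+$ by replacing $\omega^j_t$ with $2\omega^j_\eta - \omega^j_t$ for $t \ge \eta$ and $j \in \cP$.

We compare $\omega^\pm$ with $\omega$ by the second moment method used in sparse detection; see, e.g., \cite{IS}. After a uniform random permutation of the
labels $2,\dots,d$, the law of $\omega^\pm$ has a density with respect to the law of $\omega$ whose second moment is $\E\,p_H^{-|\cP' \cap \cP''|}$, where $\cP', \cP''$ are
independent uniform $n$-subsets. Comparing the hypergeometric with the binomial distribution \cite[Theorem 4]{H63}, this is at most
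$\exp(n^2/((d-1)p_H))$, which tends to $1$. So, uniformly over events that are symmetric in the labels $2,\dots,d$, the probabilities under $\omega^\pm$ and $\omega$ differ by $o(1)$.

For given $z$, extend the paths determined by $(\omega^+,z)$ and $(\omega^-,z)$ beyond $t_0$ with the same Brownian increments, and call them $X^\pm(z)$.
We call the assets $j > n+1$ {\sl ordinary}. With probability tending to $1$, both markets have the following properties.
\begin{itemize}
\item[(i)] $\max_t|\omega^1_t| \le \eta^2b/2$, and the assets $2,\dots,d$ stay below $(1-\eta)b$ on $[0,t_2]$.
\item[(ii)] On $[t_0,t_2]$, one has $|X^{\pm,j}_t \mp wb| \le 5\eta b$ for $j \in \cP$, and $M(t,X^\pm_t) \le d\log d$.
\item[(iii)] At every $t \in [\eta,t_2]$, at least $k$ ordinary assets lie above all assets in $\cP$.
\item[(iv)] At every date $t \le t_2$, the conditional probability that an ordinary asset ends above $(1-\eta^2/4)b$ is at least $1/2$.
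\end{itemize}
Indeed, by a union bound, no asset moves by more than $2\eta b$ from its position at $t_0$ during $[t_0,t_2]$, and the ordinary assets stay below $(\sqrt{t_2} + \eta)b$ up to time $t_2$.
This gives (i) and the first half of (ii). The assets in $\cP$ then contribute at most $n\,d^{2w - t_1 + C\eta} \le d$ to $M$, because $\kappa + 2w - t_1 \le 1$.
The maximal inequality for nonnegative martingales bounds the rest of $M$ and also yields (iv). For (iii), apply Chebyshev's inequality on a mesh of
fixed small width $u$, and note that all ordinary assets move by at most $3b\sqrt{u}$ between mesh points. This shows that the $k$-th largest ordinary asset stays above
$b\sqrt{t(1-\kappa')} - \eta b$ on $[\eta,t_2]$. The assets in $\cP$ stay below $wb\sqrt{t/t_0} + 3\eta b$. For small $\eta$, this is lower,
since $w/\sqrt{t_1} < \sqrt{1-\kappa'}$ and $\sqrt{t} \ge \sqrt{\eta}$.

Call the pair $(\omega^-,\omega^+)$ {\sl good} if, given the pair, (i)--(iv) hold with probability at least $1/2$. The pair is good with probability tending to $1$.
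In the next two steps we condition on a good pair. Then the parts of (i) and (iv) that concern $[0,t_0]$ hold surely. Also note that
\begin{equation} \label{D1}
D \ge 1 \mbox{ at every date at which (iv) holds and no asset is above } (1-\eta^2/2)b .
\end{equation}

{\sl Step 2: the optimal times differ.} Let $\Omega_0$ be the event that (i)--(iv) hold and
\[
W^1_{t_1} - W^1_{t_0} \ge 3\eta^2b, \qquad \max_{t_0 \le t \le t_2}|W^1_t - W^1_{t_0}| \le 4\eta^2b .
\]
It does not depend on $z$. By independence and the Cameron--Martin formula, $\p[\Omega_0] \ge d^{-13\eta^2} \ge d^{-\eta}$.
Let $\tau^+_*(z)$ be the first date $t \ge t_0$ with $D(t,X^+_t(z)) = 0$, and $\tau^-_*(z)$ the first date $t \ge t_0$ with $D(t,X^-_t(z)) \le \nu$.
Counted from time $t_0$, both have regret at most $\nu$. On $\Omega_0$, Lemma \ref{lem:up}(b) gives
$\tau^+_*(z) \wedge t_2 \ge \tau^-_*(z-\epsilon) \wedge t_2$ for $z \in [z_0,z_1]$. Moreover, $\tau^-_*(z) > t_2$ for $z \in [z_0-\epsilon,z_0]$ by \eqref{D1}, and
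$\tau^-_*(z) \le t_1$ for $z \in [z_1-\epsilon,z_1]$ by Lemma \ref{lem:up}(a). So, on $\Omega_0$,
\begin{equation} \label{tele}
\int_{z_0}^{z_1}\big(\tau^+_*(z) \wedge t_2 - \tau^-_*(z) \wedge t_2\big)\,dz
\ge \Big(\int_{z_0-\epsilon}^{z_0} - \int_{z_1-\epsilon}^{z_1}\Big)\,\tau^-_*(z) \wedge t_2\,dz \ge \epsilon\eta^2 .
\end{equation}

{\sl Step 3: one rule cannot serve both markets.} Let $\tau^\pm(z)$ be the value of $\tau$ along $X^\pm(z)$. The two markets coincide on $[0,\eta]$. So (iii) implies
$\tau^+(z) \wedge t_2 = \tau^-(z) \wedge t_2$ on $\Omega_0$. We claim that in each market, for $z \in [z_0,z_1]$ and $0 < \xi \le 1$,
\begin{equation} \label{growth}
\xi\,\E\big[|\tau^\pm \wedge t_2 - \tau^\pm_* \wedge t_2|;\, \Omega_0\big] \le \E\,R_{\tau^\pm} + 2\nu + \Delta(X^\pm_{t_0}(z)),
\end{equation}
where $\Delta$ is taken at time $t_0$ in the direction $e_1$. Whether $\tau^\pm < t_0$ is determined by $\omega^\pm$ and $z$. If it is the case, then
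$R_{\tau^\pm} \ge 1$ by \eqref{D1}, and \eqref{growth} is trivial. Otherwise, let $\tau_1 = \tau^\pm \wedge \tau^\pm_*$ and $\tau_2 = \tau^\pm \vee \tau^\pm_*$ if
asset 1 leads and is in the money at time $\tau^\pm \wedge \tau^\pm_*$, and let $\tau_1 = \tau_2 = \tau^\pm_*$ if not. By \eqref{regret}, the regrets of $\tau_1$ and $\tau_2$,
counted from $t_0$, add up to at most $\E\,R_{\tau^\pm} + 2\nu$. On $\Omega_0$, asset 1 leads, is in the money and satisfies $\sigma\delta Y^1 \ge 1$ throughout $[t_0,t_2]$.
So \eqref{growth} follows from Lemma \ref{lem:conv}(c).

Add \eqref{growth} over the two markets and integrate over $z$. By \eqref{tele} and Lemma \ref{lem:conv}(a),
\[
\xi\epsilon\eta^2d^{-\eta} \le \Psi(\omega^-) + \Psi(\omega^+) + 4\nu b + \xi^2d^{o(1)} .
\]
For $\xi = \epsilon d^{-2\eta}$, this shows that $\max\{\Psi(\omega^-),\Psi(\omega^+)\} \ge \epsilon^2d^{-4\eta}$ for every good pair.

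{\sl Step 4: conclusion.} By Steps 1 and 3, the following holds with probability at least $1/3$ under the original law: $\Psi(\omega) \ge \epsilon^2d^{-4\eta}$, and
the assets $2,\dots,d$ are below $z_0$ at time $t_0$. The $d$ events that a given asset is the only one above $z_0$ at time $t_0$ are disjoint. So, by symmetry,
\[
\E\,R_\tau \ge \frac{d}{3}\,\varphi(z_1/\sqrt{t_0})\,\epsilon^2d^{-4\eta} \ge d^{-\Gamma(t_1,w) - C\sqrt{\eta}} .
\]
Since $V^N_d \le d^{o(1)}$ and $\eta$ can be chosen arbitrarily small, the proposition follows.
\end{proof}

\subsection{Matching the two bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For finite $N$, the upper bound is Proposition \ref{prop:upper}. Since it is uniform in $N$, it extends to $N = \infty$ by \eqref{lim}.
For the lower bound and finite $N$, choose $(t_1,w)$ as in the equality case of Lemma \ref{lem:exp}, and let $d = \lceil k^{1/\kappa'} \rceil$.
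Proposition \ref{prop:lower} gives $L^N_{d,k} \ge k^{-\gamma\kappa/\kappa' - o(1)}$, and $\kappa'$ can be taken arbitrarily close to $\kappa$.
The same bound holds uniformly for all multiples of $N$, and hence, by \eqref{lim}, for $L^\infty_{d,k}$. As $\gamma \to \sqrt{3}$ for $N \to \infty$,
this proves the lower bound in the American case.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Exercising on the payoff alone}

The simplest rules covered by our setup are those with $k=1$. For a Bermudan option on many assets, they already collect almost all of the
premium over the European price $V^E_d = \E\,g(1,W_1)$.

\begin{theorem} \label{thm:one}
Let $N$ be finite and $0 < \kappa' < (2N-1)^{-2}$. Then, for $d \to \infty$ and uniformly in $1 \le k \le d^{\kappa'}$,
\[
1 - V^E_d/V^N_d = d^{-\frac{1}{N-1} + o(1)} \quad \mbox{and} \quad L^N_{d,k} = d^{-\frac{1}{N-1} - \frac{1}{2N-1} + o(1)} .
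\]
The second rate is attained by exercising at time $1 - 1/N$ if the payoff exceeds a suitable threshold, and at maturity otherwise.
\end{theorem}

\begin{proof}
Let $t_1 = 1 - 1/N$. For $w = 2t_1/(1+t_1)$, one has $\kappa(t_1,w) = (2N-1)^{-2}$ and $\Gamma(t_1,w) = \beta + 1/(2N-1)$. So the lower bound for $L^N_{d,k}$
follows from Proposition \ref{prop:lower}.

Fix a small $\eta > 0$. We omit events whose probabilities decay faster than every power of $d$, which is justified by the Cauchy--Schwarz inequality.
Outside such events, all prices are at most $d^{o(1)}$, one of the assets $2,\dots,d$ ends above $(1-\eta)b$, and the conditional probability of this stays above $1/2$ at all dates.
Then it is strictly better to wait as long as no asset is above $\underline{z} = (1-2\eta)b$. Hence $\tau^* > 0$ and $\p[\tau^* = t] \le d^{-(1-t)/t + o(1)}$ for $0 < t < 1$.
This shows $V^N_d - V^E_d \le d^{-\beta + o(1)}$. It also shows that forbidding exercise before $t_1$ costs nothing if $N = 2$ and at most $d^{-2/(N-2)+o(1)}$ if $N \ge 3$.
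Since $2/(N-2) > \beta + 1/(2N-1)$, it remains to consider the dates $t_1$ and $1$.

Let $Q(x) = \E\,g(1,x + W_1 - W_{t_1})$, and consider the random function
\[
\phi(z) = y(t_1,z) - K_{t_1} - Q(z,W^2_{t_1},\dots,W^d_{t_1}).
\]
It is the gain from exercising at $t_1$ if asset 1 leads at the level $z \ge \underline{z}$. Since $\partial_1Q \le \sigma e^{-\delta/N}y(t_1,z)$, one has
$\phi' \ge 1$ on $[\underline{z},\infty)$. Moreover, $\E\,\phi(\underline{z}) < 0$, and $Q$ is at most $e^{-\delta/N}y(t_1,z)$ plus a nonnegative variable with mean $O(e^{\sigma b})$.
So $\E\,\phi$ has a zero $z^* > \underline{z}$. Also, with probability tending to $1$, $\phi((1+\eta)b) \ge 1$ and the assets $2,\dots,d$ are below $b$ at time $t_1$. Therefore,
\[
V^N_d - V^E_d \ge \frac{d}{2}\,\p[W^1_{t_1} \ge (1+\eta)b] \ge d^{-\beta - C\eta}.
\]

Now exercise at $t_1$ if and only if the leader is above $z^*$, and put $Z = \phi(z^*)$. If this decision is wrong at the level $z \ge \underline{z}$, then
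$|\phi(z)| \le |Z|$ and $|z - z^*| \le |Z|$. So the expected loss is at most $Cd\,\varphi(\underline{z}/\sqrt{t_1})\,\E\,Z^2 \le d^{-\beta + C\eta}\,\E\,Z^2$.
As $\E\,Z = 0$, the Gaussian Poincar\'e inequality gives $\E\,Z^2 \le \sum_{j \ge 2}\E(\partial_jQ)^2$. Up to omitted events,
$\partial_jQ \le d^{o(1)}\p[W^j_1 \ge (1-\eta)b \mid W^j_{t_1}]$. The second moment of this conditional probability is the probability that two standard normal
variables with correlation $t_1$ both exceed $(1-\eta)b$. Considering their sum, one bounds it by $d^{-2(1-\eta)^2/(1+t_1)}$. Hence
\[
\E\,Z^2 \le d^{1 - 2/(1+t_1) + C\eta} = d^{-1/(2N-1) + C\eta}.
\]
Since $V^N_d = d^{o(1)}$ and $\eta$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Values of the exponents}

Table \ref{table:exp} lists the exponents for some time grids. None of them depends on $s_0$, $r$, $\delta$, $\sigma$, $K$ or the maturity.
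The symmetric example of \cite{BCJ} has $N = 9$. There, $\varepsilon^{-0.55}$ leading prices suffice for a small relative error $\varepsilon$, whatever the
value of $d$. For $d \to \infty$, the early exercise premium is a fraction $d^{-1/8+o(1)}$ of the price, and one threshold on the payoff misses only a fraction $d^{-1/17+o(1)}$
of the premium. This is consistent with the observation in \cite{BCJ} that the payoff is a useful input.

These statements are asymptotic. The $o(1)$ terms in our proofs decay slowly, so they do not give numerical error bounds for a particular $d$.
They also use that the assets are independent with a common law, and they do not cover the asymmetric example of \cite{BCJ}.

\begin{table}[h]
\centering
\begin{tabular}{c c c c c}
\hline
$N$ & $\gamma$ & $1/\gamma$ & $1/(N-1)$ & $1/(2N-1)$\\
\hline
$2$ & $2.562$ & $0.390$ & $1$ & $1/3$\\
$3$ & $2.137$ & $0.468$ & $1/2$ & $1/5$\\
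$9$ & $1.831$ & $0.546$ & $1/8$ & $1/17$\\
$50$ & $1.748$ & $0.572$ & $1/49$ & $1/99$\\
$\infty$ & $1.732$ & $0.577$ & & \\
\hline
\end{tabular}
\caption{\label{table:exp}Exponents of the worst-case loss in $k$, of the number of leading prices needed in $1/\varepsilon$, of the relative early exercise premium in $d$,
and of the fraction of the premium missed by a payoff threshold in $d$.}
\end{table}

\end{document}
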